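# Minimal Penalties for Estimating the Number of Clusters in Binary Logistic Regression Mixtures with Normal Covariates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A logistic regression model relates a binary response $y$ to a vector $x\in\mathbb R^d$ by $P(y=1\mid x)=h(\eta(x))$, where $h(z)=e^z/(1+e^z)$ and $\eta(x)=(1,x')\beta$. If the population consists of $k$ clusters, and membership is independent of $x$, the probability of success becomes

$$\pi(x)=\sum_{s=1}^k w_s h(\eta_s(x)),\qquad w_s\ge0,\quad \sum_{s=1}^k w_s=1; \tag{1}$$

see Follmann and Lambert (1989) and Wedel and DeSarbo (1995). To estimate $k$ by a penalized likelihood, one must choose three things:

1. The set over which the regression coefficients may range.
2. The largest number $K$ of clusters to be tried.
3. The penalty $A_n$ charged for each cluster in a sample of size $n$.

Qian, Rao, Wu and Shao (2008) left the coefficients unrestricted, fixed $K$, and required $A_n/\log\log n\to\infty$ and $A_n=o(n)$. They used the classification likelihood and compared the true partition with a given sequence of partitions. This does not control the minimum over all partitions (Remark 2.1), which raises the question of what penalties work for the likelihood of (1).

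Keribin (2000) proved consistency of penalized mixture likelihoods with a compact parameter set and a fixed $K$. Csiszár and Shields (2000), studying Markov chains, asked how small a penalty can be when the order is not bounded in advance. For location mixtures with a bounded parameter set, Gassiat and van Handel (2013) showed that the minimal rate is $\log\log n$ even when $K=\infty$. They handled unbounded parameters by a sieve. Recent work on mixtures of regressions also uses compact sets or sieves (Hayashida and Sugasawa (2026), Li, Zhang and Bing (2026), Mendes (2026)). For sigmoidal networks with unbounded weights, Fukumizu (2003) showed that two redundant units make the log-likelihood ratio at least of order $\log n$.

This paper finds the minimal penalty for (1), with its exact constant, when the response is binary, the covariates are normal and the coefficients are unrestricted. Suppose first that no true cluster has a constant probability of success, in the reduced form (2) below.

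- If $K$ is fixed, the minimal penalty is $\log\log n$.
- If $K=\infty$, or $K$ grows faster than $\log^2n$, the minimal penalty is $(d/2)\log n$. Below it, the estimate tends to infinity in probability.

Thus the bound on the number of clusters changes the rate of the minimal penalty, even when the truth is a single logistic regression with nonzero slope. We also find the minimal penalty when there is a constant cluster. It follows that BIC is strongly consistent with no bound on the coefficients or on $k$, provided no cluster has constant probability $1/2$. If there is such a cluster and $d\ge3$, BIC overestimates with probability tending to one.

Section 2 defines the criterion, and Section 3 states the results and reduces them to estimates for the likelihood ratio. These are proved in Sections 4 to 6. The lemmas are collected in the appendix.

## 2 Notation and Preliminaries

Let $\mathcal M_k$ be the set of functions (1), with $\beta_1,\dots,\beta_k$ ranging over $\mathbb R^{d+1}$. Let $\pi_0\in\bigcup_k\mathcal M_k$ be the true probability of success. By merging equal curves and using $h(\eta)+h(-\eta)=1$, we can write

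$$\pi_0=\sum_{i=1}^r p_i h(\eta_{0i})+p_*\pi_*. \tag{2}$$

Here the $\eta_{0i}$ are nonconstant and distinct up to sign, $p_i>0$, $p_*=1-\sum p_i\ge0$, and $\pi_*\in(0,1)$ is a constant. If $p_*>0$, we say that there is a *flat cluster*. By Lemma 2, the terms of (2) are unique, and the least $k$ with $\pi_0\in\mathcal M_k$ is

$$k_0=r+1\{p_*>0\}.$$

For data $(x_1,y_1),\dots,(x_n,y_n)$, put

$$l_n(\pi)=\sum_{j=1}^n\{y_j\log\pi(x_j)+(1-y_j)\log(1-\pi(x_j))\},$$

$$D_n(k)=-\sup_{\pi\in\mathcal M_k}l_n(\pi)+kA_n. \tag{3}$$

The estimate $\hat k_n$ is the smallest minimizer of $D_n(k)$ over $1\le k\le K_n$. We call this Criterion LG-M, where M stands for mixture. BIC is the choice $A_n=\frac12(d+2)\log n$.

**Remark 2.1** With binary data and an intercept, dividing the objects according to the value of $y_j$ gives a classification likelihood with supremum one. A penalized classification likelihood, optimized over all partitions, therefore never selects more than two clusters.

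We write

$$\Delta_n(\pi)=l_n(\pi)-l_n(\pi_0),\qquad \Lambda_n(k)=\sup_{\pi\in\mathcal M_k}\Delta_n(\pi).$$

With $v=\pi_0(1-\pi_0)$, the likelihood ratio of one observation is $1+S_\pi$, where

$$S_\pi=(\pi-\pi_0)(y-\pi_0)/v.$$

The Euclidean norm is $|\cdot|$, while $\|g\|^2=Eg^2$ and $\|g\|_n^2=\sum_{j\le n}g(x_j)^2$. The standard normal density is $\phi$. Positive constants $c,C$ may change from line to line.

We use three known results.

**(F1)** Linear combinations of a fixed number of logistic curves form a VC-subgraph class (Karpinski and Macintyre (1997)). A VC-subgraph class with envelope $F$ can be covered by $C\gamma^{-C}$ balls of radius $\gamma\|F\|_{L^2(Q)}$ in $L^2(Q)$, for every probability measure $Q$ and $0<\gamma<1$. If $EF^2<\infty$, the class is Donsker and its squares form a Glivenko–Cantelli class (van der Vaart and Wellner (1996), Sections 2.5, 2.6 and 2.10).

**(F2)** For a Donsker class of centered functions with square integrable envelope, the processes $f\mapsto(2n\log\log n)^{-1/2}\sum_{j\le n}f(x_j,y_j)$ are almost surely relatively compact in the uniform norm. Their limit points are the maps $f\mapsto E(fg)$ with $\|g\|\le1$ (Dudley and Philipp (1983)).

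**(F3)** If $M\ge p$, then $M$ real polynomials of degree at most $q$ in $p$ variables have at most $(8eqM/p)^p$ sign patterns in $\{-,0,+\}^M$ (Warren (1968), Goldberg and Jerrum (1995)).

## 3 Asymptotic Property of Criterion LG-M

We assume the following.

(A) The pairs $(x_j,y_j)$ are i.i.d., $y_j\in\{0,1\}$, and $P(y_j=1\mid x_j)=\pi_0(x_j)$ with $\pi_0$ as in (2).

(X) The vector $x_j$ has a nondegenerate normal distribution on $\mathbb R^d$, $d\ge1$.

(Z) $A_n>0$ and $A_n=o(n)$.

The model is invariant under affine changes of $x$, so we take $x_j\sim N(0,I_d)$. We consider two kinds of bound.

(K1) $K_n=K$ is fixed and $K\ge k_0+2$.

(K2) $K_n/\log^2n\to\infty$. The choice $K_n=\infty$ is allowed.

**Theorem 1.** *Assume (A), (X), (Z) and one of (K1), (K2). Define $A_n^*$ by the table.*

| True model | Under (K1) | Under (K2) |
|---|---|---|
| No flat cluster | $\log\log n$ | $\frac d2\log n$ |
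| Flat cluster, $\pi_*\ne\frac12$ | $\frac d2\log n$ | $\frac d2\log n$ |
| Flat cluster, $\pi_*=\frac12$ | $d\log n$ | $d\log n$ |

*(i) If $\liminf A_n/A_n^*>1$, then almost surely $\hat k_n=k_0$ for all large $n$.*

*(ii) If $\limsup A_n/A_n^*<1$, then almost surely $\hat k_n>k_0$ infinitely often. In the five cases where $A_n^*$ has order $\log n$, we also have $P(\hat k_n>k_0)\to1$.*

*(iii) Under (K2), if $\limsup A_n/\log n<d/2$, then $\hat k_n\to\infty$ in probability.*

**Corollary 1.** *Assume (A), (X) and one of (K1), (K2). BIC is strongly consistent if $d=1$ or if there is no flat cluster with $\pi_*=1/2$. If there is such a cluster and $d\ge3$, then $P(\hat k_n>k_0)\to1$.*

**Remark 3.1** The last case includes a fair coin independent of $x$. When $d=2$, BIC equals the critical penalty for that case, and the theorem does not decide it. We also do not determine the critical penalty for every sequence $K_n$ between (K1) and (K2).

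Theorem 1 rests on the following description of the likelihood ratio.

**Theorem 2.** *Assume (A) and (X).*

*(a) If there is no flat cluster, then for each fixed $k>k_0$, almost surely,*

$$\limsup_n\frac{\Lambda_n(k)}{\log\log n}=\limsup_n\frac{\Lambda_n(k)-\Lambda_n(k_0)}{\log\log n}=1.$$

*(b) For every $\pi_0$, almost surely,*

$$\limsup_n\ \sup_{k\ge1}\frac{\Lambda_n(k)}{k\log n}\le\frac d2.$$

*(c) For every $\pi_0$, if $k_n/\log^2n\to\infty$ and $k_n=n^{o(1)}$, then $\Lambda_n(k_n)/(k_n\log n)\to d/2$ in probability.*

*(d) Suppose there is a flat cluster, and put $\iota=1\{\pi_*=1/2\}$. For each fixed $k\ge k_0$, almost surely,*

$$\limsup_n\frac{\Lambda_n(k)}{\log n}\le d\Big\lfloor\frac{k-k_0+\iota}{2}\Big\rfloor.$$

*Moreover, $\Lambda_n(k_0+2-\iota)/\log n\to d$ in probability.*

*Proof of Theorem 1.* We have $\Lambda_n(k_0)\ge0$ and

$$D_n(k)-D_n(k_0)=(k-k_0)A_n-\Lambda_n(k)+\Lambda_n(k_0). \tag{4}$$

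**Case 1: $k<k_0$.** By Lemmas 2 and 3, almost surely $\Lambda_n(k)\le-cn$ for large $n$. By (Z), the difference (4) is then positive.

**Case 2: $k>k_0$.** Under the condition in (i), parts (a) and (d) make (4) eventually positive for each fixed $k$. This proves (i) under (K1). Under (K2), we have $A_n\ge(d/2+2\epsilon)\log n$ eventually, for some $\epsilon>0$. Part (b) then makes (4) positive simultaneously for all $k$ with

$$(k-k_0)(d/2+2\epsilon)>k(d/2+\epsilon).$$

Only finitely many $k$ remain, so (i) follows.

For (iii), apply (c) with $k_n=\min(K_n,\lceil\log^3n\rceil)$. With probability tending to one, $\Lambda_n(k_n)-k_nA_n\ge ck_n\log n$. For fixed $k$, part (b) bounds $\Lambda_n(k)-kA_n$ from above by $O(\log n)$. Hence $\hat k_n\to\infty$.

This also proves (ii) in the first two rows under (K2). In the first row under (K1), use (a) with $k=k_0+1$. In the remaining cases, (d) gives $\Lambda_n(k_0)=o(\log n)$ and makes (4) negative at $k=k_0+2-\iota$ with probability tending to one. ∎

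## 4 The Likelihood Ratio for a Fixed Number of Clusters

We prove Theorem 2(a). Once Lemma 4 is available, the argument follows Gassiat and van Handel (2013).

Fix $k>k_0$. For $\pi\in\mathcal M_k$ other than $\pi_0$, put $\chi=\|S_\pi\|$ and $\bar S_\pi=S_\pi/\chi$. Note that $1/v\le Ce^{C|x|}$ and $\chi\ge2\|\pi-\pi_0\|$. By Lemma 4, $\chi\le C\|\pi-\pi_0\|$, and the functions $\bar S_\pi$ have the envelope $C(1+|x|^2)/v$. This envelope has all moments, so (F1) and (F2) apply.

By Lemma 3, every $\pi$ with $\Delta_n(\pi)\ge0$ satisfies $\chi^2\le C\log n/n$ for large $n$. Uniformly over this range of $\chi$, we have $\max_{j\le n}|S_\pi(x_j,y_j)|\to0$ almost surely. Therefore

$$\Delta_n(\pi)=\chi\sum_{j\le n}\bar S_\pi(x_j,y_j)-\big(\tfrac12+o(1)\big)n\chi^2. \tag{5}$$

Maximizing over $\chi$ and using (F2) gives $\limsup\Lambda_n(k)/\log\log n\le1$.

For the reverse inequality, let $\mathcal T$ be the linear space of scores of the $k_0$-cluster model at $\pi_0$. If $\pi\to\pi_0$ within $\mathcal M_{k_0}$, its parameters converge up to relabeling by Lemma 2. The derivative of the parametrization is injective by Lemma 1. Hence the distance from $\bar S_\pi$ to $\mathcal T$ tends to zero.

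By Lemma 1, the score $S_{1/2}$ of the constant function $1/2$ is not in $\mathcal T$. Let $g$ be its component orthogonal to $\mathcal T$, scaled to have norm one. By (F2), almost surely there is a subsequence along which

$$\sum_{j\le n}\bar S_\pi(x_j,y_j)=\sqrt{2n\log\log n}\,\{E(\bar S_\pi g)+o(1)\}$$

uniformly in $\pi$. Along it, (5) gives $\Lambda_n(k_0)=o(\log\log n)$.

Adding the constant $1/2$ with a small weight, and moving the other parameters linearly, gives a path in $\mathcal M_{k_0+1}$ on which $\bar S_\pi\to g$. Take the point of this path with $\chi^2=2\log\log n/n$. Along the subsequence, (5) gives $\Delta_n(\pi)=(1+o(1))\log\log n$. ∎

## 5 Lower Bounds for the Likelihood Ratio

We prove the lower bounds in Theorem 2(c) and (d). In this section

$$L=\log n,\qquad R=4\sqrt L,\qquad B=\{x:|x|\le R\}.$$

Then $P(x\notin B)\le n^{-7}$ for large $n$, and $v\ge n^{-o(1)}$ on $B$.

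Two infinitely steep curves of weight $\alpha$ each give

$$\alpha1\{u'x>t\}+\alpha1\{u'x\le t+\omega\}=\alpha+\alpha1\{t<u'x\le t+\omega\}. \tag{6}$$

Outside a thin slab, they act as a flat cluster with weight $2\alpha$ and probability $1/2$. The use of nearly cancelling steep units goes back to Fukumizu (2003). Here the weights are nonnegative and sum to one, so the weight $2\alpha$ must be taken from the true clusters. Lemma 5 shows that $O(\log^2n)$ extra curves can release it.

We use only finitely many nonrandom hyperplanes for each $n$. Almost surely they contain no $x_j$, so limits such as (6) may be used in the supremum defining $\Lambda_n(k)$.

### 5.1 One slab

Let $\alpha=n^{-o(1)}$ satisfy $\alpha\le\min(\pi_0,1-\pi_0)$ on $B$, and fix a small $\delta>0$. Choose a family of order $n^{d(1-\delta)}$ points $\zeta=(u,t)$ with $|u|=1$ and $|t|\le1$, such that $|\zeta\pm\tilde\zeta|\ge n^{-1+\delta}$ for distinct members. Put

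$$U_\zeta=\{x\in B:t<u'x\le t+\omega_\zeta\},\qquad \pi_\zeta=\pi_0+\alpha1_{U_\zeta},\qquad Z_\zeta=\Delta_n(\pi_\zeta).$$

Write $E_\zeta$ for expectation when the probability of success is $\pi_\zeta$. Choose $\omega_\zeta$ so that

$$E_\zeta Z_\zeta=z_n:=\{d-(d+2)\delta\}L.$$

On $U_\zeta$, the conditional Kullback–Leibler divergence lies between $2\alpha^2$ and $\alpha^2/v\le1$. Thus $\omega_\zeta$ exists and equals $n^{-1+o(1)}$.

The likelihood ratio of one observation is at most 2. Since $z\log^2z\le C(z\log z-z+1)$ on $[0,2]$, we get $\operatorname{Var}_\zeta Z_\zeta\le CL$.

If two distinct slabs meet, the angle $\theta$ between their normals satisfies $\sin\theta\ge cn^{-1+\delta}/R$. The bivariate normal density then gives

$$P(x\in U_\zeta\cap U_{\tilde\zeta})\le\frac{\omega_\zeta\omega_{\tilde\zeta}}{2\pi\sin\theta}\le n^{-1-\delta+o(1)}. \tag{7}$$

Consequently,

$$Ee^{Z_\zeta+Z_{\tilde\zeta}}=\{1+E(\alpha^2v^{-1}1_{U_\zeta\cap U_{\tilde\zeta}})\}^n=1+o(1).$$

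For any nonrandom subfamily of size $M=n^{d(1-\delta)-o(1)}$, set

$$W=M^{-1}\sum_\zeta e^{Z_\zeta}1\{|Z_\zeta-z_n|\le\delta L\}.$$

Chebyshev's inequality under $E_\zeta$ gives $EW\to1$. Also $EW^2\le1+o(1)+e^{z_n+\delta L}/M\to1$. Hence $P(W>0)\to1$, and

$$P\Big(\max_\zeta Z_\zeta\ge\{d-(d+3)\delta\}L\Big)\to1 \tag{8}$$

uniformly over subfamilies of this size.

If there is a flat cluster with $\pi_*=1/2$, replace it by (6) with $\alpha=p_*/2$. This realizes every $\pi_\zeta$ on $B$ with $k_0+1$ curves. If $\pi_*\ne1/2$, take $\alpha=\frac12p_*\min(\pi_*,1-\pi_*)$ and keep a flat cluster with weight $p_*-2\alpha$ and probability $(p_*\pi_*-\alpha)/(p_*-2\alpha)$. This uses $k_0+2$ curves. Now (8) proves the lower bound in (d).

### 5.2 Many slabs

Let $\pi_0$ be arbitrary. Apply Lemma 5 to one of its clusters, whose predictor is $O(\sqrt L)$ on $B$. We obtain a mixture of $O(L^2)$ curves that is within $O(n^{-3})$ of $\pi_0$ on $B$. It contains the constant $1/2$ with a weight $2a=n^{-o(1)}$.

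There is room in $\mathcal M_{k_n}$ for $J=(\frac12-o(1))k_n$ further pairs of curves. Put

$$\alpha=\frac{\min(a,\inf_Bv)}{JL}=n^{-o(1)}.$$

Divide the family of Section 5.1 into $J$ subfamilies of nearly equal size. From each, select a slab attaining the bound in (8), if there is one. By Markov's inequality, $(1-o_P(1))J$ slabs are selected. For each of them, move weight $2\alpha$ from the constant $1/2$ to a pair (6). On $B$, the resulting mixture is

$$\pi=\pi_0+\alpha\sum_{\zeta\text{ selected}}1_{U_\zeta}+O(n^{-3}).$$

Suppose all $x_j$ lie in $B$. Let $\nu_j$ be the number of selected slabs containing $x_j$, and put $\gamma_j=\alpha(y_j-\pi_0(x_j))/v(x_j)$. Then $|\gamma_j|\le1/(JL)$, and

$$\log(1+\nu_j\gamma_j)\ge\nu_j\log(1+\gamma_j)-2\nu_j(\nu_j-1)\gamma_j^2.$$

By (7), Chernoff's inequality and a union bound, no two slabs of the family share more than $CL$ observations, with probability tending to one. In that event $\sum_j\nu_j(\nu_j-1)\le CJ^2L$. The error $O(n^{-3})$ changes the log-likelihood by $o(1)$. Therefore

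$$\Lambda_n(k_n)\ge\sum_{\zeta\text{ selected}}Z_\zeta-o_P(1)\ge(1-o_P(1))J\{d-(d+3)\delta\}L.$$

Since $\delta$ is arbitrary, the lower bound in (c) follows. ∎

## 6 Upper Bounds for the Likelihood Ratio

We prove Theorem 2(b) and the upper bound in (d), which also completes (c) and (d). The idea is that a steep curve of appreciable weight must lie close to another steep curve. So at most $k/2$ hyperplanes can be placed freely.

Let $N$ be a power of two and consider $N/2<n\le N$. Define $L$, $R$ and $B$ as in Section 5, with $N$ in place of $n$.

**Case 1: $k>\sqrt N$.** We have $\Delta_n(\pi)\le\sum_jS_\pi(x_j,y_j)$. The right side is affine in $\pi$, so it is at most its supremum over $\mathcal M_1$. By (F1) and (F2), this is almost surely $O(\sqrt{n\log\log n})$. It is therefore $o(k\log n)$, uniformly in $k$.

**Case 2: $k\le\sqrt N$.** Fix $b\ge1$ and $0<\delta<1/(10b)$, and put

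$$\varepsilon=N^{-b\delta},\qquad q=\lceil5/\delta\rceil.$$

We write $a_1\lesssim a_2$ if $a_1\le N^{C\delta}a_2$ for large $N$, uniformly in $k$. Constants in exponents of $N$ depend only on $d$ and $b$.

By Lemma 3, it suffices to consider

$$\mathcal N_k=\{\pi\in\mathcal M_k:\|\pi-\pi_0\|^2\le CkL/N\},$$

and all its members satisfy $\|\pi-\pi_0\|_N^2\le CkL$.

Write a nonconstant predictor as $\eta(x)=(u'x-t)/\sigma$ with $|u|=1$ and $\sigma>0$. Its *location* is $\zeta=(u,t)$. Call the component *steep* if $\sigma\le\varepsilon$ and $|t|\le2R$. The distance between two components is $\min_\pm|\zeta\pm\tilde\zeta|$.

For each power of two $\lambda\in[1/(2N),2\varepsilon]$, fix a maximal $\lambda$-separated set $\mathcal Z_\lambda$ of locations with $|t|\le2R$. It has at most $CR\lambda^{-d}$ points, and at most $C(\rho/\lambda)^d$ in any ball of radius $\rho\ge\lambda$. By Chernoff's inequality and the Borel–Cantelli lemma, we may assume that $x_1,\dots,x_N\in B$ and that

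$$\#\{j\le N:x_j\in U\}\le C\{NP(x\in U)+L\} \tag{9}$$

for every slab $U=\{|u'x-t|\le L\lambda\}$ with $(u,t)\in\mathcal Z_\lambda$. We now condition on the covariates.

### 6.1 Polynomial approximation of one component

A *template* is a polynomial map $\tau:\mathbb R^{d+1}\to\mathbb R^N$ of degree less than $q$. It *fits* component $s$ if

$$w_s\|h(\eta_s)-\tau(\beta_s)\|_N\le N^{-\delta}k^{-1/2}.$$

We construct three kinds of sets of templates.

(T1) A set of $N^C$ templates contains a fit for every component.

(T2) A set of $\lesssim1$ templates contains a fit for every component that is not steep.

(T3) For each $\lambda$ and $\zeta^*\in\mathcal Z_\lambda$, a set of $\lesssim1$ templates contains a fit for every steep component with $|\zeta_s-\zeta^*|\le\lambda$ that satisfies

$$\sigma_s\ge N^{-3\delta}\lambda\qquad\text{or}\qquad w_s^2\{N\lambda\phi(t_s)+1\}\le N^{4\delta}/k. \tag{10}$$

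For (T1), cut the coefficient space by the hyperplanes on which some $h(\eta(x_j))$ is a multiple of $N^{-3}$. By (F3) there are at most $N^C$ cells. Use one constant template for each.

For the other two, note that $|h^{(q)}(z)|\le Ce^{-|z|}$. Hence the Taylor polynomial of $h(\eta)$ about $\eta^*$ has error at most $N^{-3}$ on $B$ whenever

$$|\eta-\eta^*|\le N^{-\delta}(1+|\eta^*|)\quad\text{on }B. \tag{11}$$

A component that is not steep either is within $N^{-3}$ of 0 or 1 throughout $B$, or has $|\beta|\le3R/\varepsilon$. In the latter case, a grid of mesh $N^{-2\delta}$ for $\beta$ gives (11). This proves (T2).

Under the first condition in (10), specify $\sigma_s$ to relative error $N^{-2\delta}$ and $\zeta_s$ to within $N^{-5\delta}\lambda$. There are $\lesssim1$ choices, and (11) holds.

If the first condition fails, let $U$ be the slab in (9) belonging to $\zeta^*=(u^*,t^*)$. On $B\setminus U$, the curve is within $N^{-3}$ of $1\{u^{*\prime}x>t^*\}$. Since $P(x\in U)\le CL\lambda\phi(t_s)$, the number $N_U$ of observations in $U$ satisfies $w_s^2N_U\le CLN^{4\delta}/k$. By (F1), a set of $\lesssim1$ vectors approximates every logistic curve at these observations, with Euclidean error at most $N^{-4\delta}\sqrt{N_U}$. This proves (T3).

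### 6.2 Isolated steep components have small weights

Fix $\pi\in\mathcal N_k$. For a steep component $s$, let $g_s$ be its distance to the nearest other steep component, or $\infty$ if there is none. Let $\rho_s$ be the least power of two that is at least

$$\max\{k/N,\ \min(g_s,\varepsilon)\}.$$

Call $s$ *exceptional* if $w_s>N^\delta/k$, or if

$$\sigma_s<N^{-3\delta}\rho_s\quad\text{and}\quad Nw_s^2\rho_s\phi(t_s)>N^{3\delta}. \tag{12}$$

We claim that at most $2kN^{-\delta}$ components are exceptional.

At most $kN^{-\delta}$ have $w_s>N^\delta/k$. Among the other exceptional components, let $I$ be a nonempty set consisting of those with a common value $\rho_s=\rho$. By (12), $\rho>2k/N$, so $\min(g_s,\varepsilon)\ge\rho/2$ for $s\in I$.

Put $\lambda=N^{-\delta}\rho/2$. Then $\lambda\phi(t_s)\ge1/N$, and in particular $|t_s|\le R$. Let $T_s$ be the test function of Lemma 6 at location $\zeta_s$ and scale $\lambda$. Part (b) of that lemma applies to component $s$. Part (c) applies to every other component of $\pi$, to every component of $\pi_0$, and to the other test functions. With $T=\sum_{s\in I}w_sT_s$ and $\Sigma=\lambda\sum_{s\in I}w_s^2\phi(t_s)$, we obtain

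$$E\{T(\pi-\pi_0)\}=(1+o(1))\Sigma+O(N^{-2}),\qquad ET^2\le C\Sigma+N^{-2}.$$

By (12), each term of $\Sigma$ is at least $N^{2\delta-1}/2$. The Cauchy–Schwarz inequality now gives

$$\Sigma\le C\|\pi-\pi_0\|^2\le CkL/N.$$

Hence $|I|\le CkLN^{-2\delta}$. Summing over the $O(L)$ values of $\rho$ proves the claim.

### 6.3 Counting lists of templates

Draw an arrow from each steep component with $g_s\le\varepsilon$ to its nearest steep neighbor. Break ties by a fixed ordering of unordered pairs. Distances do not increase along arrows, so each connected group with an arrow has exactly one cycle, of length two. Delete one arrow of this cycle to obtain a rooted tree. The number $J$ of these trees is at most $k/2$. The remaining components are single vertices.

List the components so that parents precede children, using depth-first order. The resulting ordered forest has at most $4^k$ possible shapes. Record which vertices are steep and which are exceptional. For each steep $s$, record $\rho_s$ and a point of $\mathcal Z_{\lambda_s}$ within $\lambda_s$ of $\zeta_s$, as follows.

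- For the root of a tree, $\lambda_s$ is the least power of two that is at least $k/N$. There are $\lesssim(N/k)^d$ choices.
- For any other steep component, $\lambda_s$ is the largest power of two that is at most $\rho_s/k$. There are $\lesssim k^d$ choices.

To check the second count, note that a single vertex has $\rho_s\ge\varepsilon$. A vertex with parent $s'$ has $g_s\le\rho_s$ and $\lambda_{s'}\le\rho_{s'}\le\rho_s$. Its recorded point therefore lies within $3\rho_s$ of that of $s'$, up to sign.

Every steep component that is not exceptional satisfies (10) with $\lambda=\lambda_s$. Use (T3) for these, (T2) for components that are not steep, and (T1) for exceptional components. The last contribute a factor of at most $N^{2CkN^{-\delta}}\le N^{\delta k}$.

Thus every member of $\mathcal N_k$ with $J$ trees is fitted by one of at most

$$N^{C\delta k}(N/k)^{dJ}k^{d(k-J)} \tag{13}$$

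lists of $k$ templates. Since $k\le N/k$ and $J\le k/2$, the total number of lists is at most $N^{(d/2+C\delta)k}$.

### 6.4 Covering the functions fitted by one list

For a list $\tau_1,\dots,\tau_k$, consider

$$G(w,\beta)=\sum_sw_s\tau_s(\beta_s)-(\pi_0(x_j))_{j\le N}.$$

This is a polynomial of degree at most $q$ in $(d+2)k$ variables. Its values lie in a subspace of dimension $M\le kq^{d+1}+1$. Let $G_1,\dots,G_M$ be its coordinates in an orthonormal basis of that subspace. If the list fits $\pi\in\mathcal N_k$, then $G$ is within $N^{-\delta}\sqrt k$ of $\pi-\pi_0$, so $|G|\le C\sqrt{kL}$.

Put $\gamma=N^{-2\delta}$. Compare each $G_i$ with the $O(L/\gamma)$ numbers $\pm\gamma(1+\gamma)^l$, $l\ge0$, in $[-N,N]$. By (F3), the number of possible outcomes is at most

$$\{Cq^{d+2}L/\gamma\}^{(d+2)k}\le N^{C\delta k}.$$

Two values with the same outcome satisfy $|G_i-\tilde G_i|\le\gamma(2+|G_i|)$. Their distance is therefore at most $\gamma(2\sqrt M+C\sqrt{kL})\le N^{-\delta}\sqrt k$.

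Choose one function for each list and outcome that occurs. We obtain a set $\mathcal C_k\subset\mathcal N_k$ such that

$$\log|\mathcal C_k|\le(d/2+C\delta)kL,\qquad \min_{\tilde\pi\in\mathcal C_k}\|\pi-\tilde\pi\|_N\le3N^{-\delta}\sqrt k\quad(\pi\in\mathcal N_k). \tag{14}$$

### 6.5 From the covering to the likelihood

Put $\pi^\circ=(1-\delta)\pi+\delta\pi_0$. By concavity, $(1-\delta)\Delta_n(\pi)\le\Delta_n(\pi^\circ)$. Also $\pi^\circ(1-\pi^\circ)\ge N^{-o(1)}$ on $B$.

For each $\tilde\pi$, the sequence $\exp\Delta_n(\tilde\pi^\circ)$ is a nonnegative martingale with mean one. Hence, outside an event of probability $N^{-\delta k}$,

$$\max_{n\le N}\max_{\tilde\pi\in\mathcal C_k}\Delta_n(\tilde\pi^\circ)\le\log|\mathcal C_k|+\delta kL. \tag{15}$$

Let $\pi$ and $\tilde\pi$ be as in (14). Concavity gives

$$\Delta_n(\pi^\circ)-\Delta_n(\tilde\pi^\circ)\le\sum_{j\le n}a_j\{y_j-\tilde\pi^\circ(x_j)\},\qquad a_j=\frac{\pi^\circ-\tilde\pi^\circ}{\tilde\pi^\circ(1-\tilde\pi^\circ)}(x_j).$$

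Here $\sum a_j^2\le kN^{-\delta}$. By the Cauchy–Schwarz inequality, the mean of the sum is $o(k)$. By Hoeffding's maximal inequality, the centered sum exceeds $k$ for some $n\le N$ with probability at most $\exp(-2kN^\delta)$.

The construction of (T1), together with rounding of the weights, gives at most $N^{Ck}$ members of $\mathcal N_k$ that approximate every member to within $N^{-2}$ at all $x_j$. This approximation changes $\Delta_n(\pi^\circ)$ by at most one. A union bound over these members and (15) give

$$(1-\delta)\sup_{\pi\in\mathcal N_k}\Delta_n(\pi)\le\log|\mathcal C_k|+2\delta kL\qquad(n\le N), \tag{16}$$

outside an event of probability $2N^{-\delta k}$. These probabilities are summable over $k$ and over powers of two $N$. Taking $b=1$ and letting $\delta\to0$ along a sequence proves Theorem 2(b).

### 6.6 Fixed $k$ and a flat cluster

Now let $k\ge k_0=r+1$ be fixed, and take $b=3k^2+3$. Call a component *active* if it is steep and $N\varepsilon\phi(t)>1$.

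Suppose a tree contains an inactive component. The values of $|t|$ in the tree differ by at most $k\varepsilon$, so all its members have $N\varepsilon\phi(t)\le2$. They satisfy (10) at a scale $\lambda\in[\varepsilon,2\varepsilon)$ and can be recorded with $\lesssim1$ choices each. In (13) we therefore need to count only trees consisting entirely of active components.

In view of (16), it remains to show that for large $N$ every $\pi\in\mathcal N_k$ has at least $k_0-\iota$ inactive components. Take any sequence of such $\pi$ with $N\to\infty$, and pass to a subsequence along which the weights and curves converge. By Lemma 2, there are $r$ components converging to $h(\eta_{01}),\dots,h(\eta_{0r})$. They are inactive, which settles the case $\iota=1$.

Suppose that all other components are active. We show that $\pi_*=1/2$. Their limits are indicators, so Lemma 2 gives

$$\sum_{s\text{ active}}w_s\to p_*,\qquad \sum_{s\text{ active}}w_sh(\eta_s)\to p_*\pi_*\quad\text{in }L^2. \tag{17}$$

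For some $i\in\{1,\dots,k^2\}$, no distance between active components lies in $(N^{-(3i+3)\delta},N^{-3i\delta}]$. Having distance at most $N^{-(3i+3)\delta}$ is then an equivalence relation.

For one class, take the test function $T$ of Lemma 6 at the location $(u,t)$ of a member, with $\lambda=N^{-(3i+1)\delta}$. Since the member is active, $\lambda\phi(t)\ge N^{2\delta-1}$. Let $w^+$ and $w^-$ be the total weights of the two orientations in the class. Lemma 6 gives

$$E\{T(\pi-\pi_0)\}=\{w^+-w^-+o(1)\}\lambda\phi(t).$$

The left side is at most $C\sqrt{\lambda\phi(t)L/N}=o(\lambda\phi(t))$ in absolute value. Hence $w^+-w^-\to0$, and the contribution of the class to $\pi$ differs from the constant $(w^++w^-)/2$ by $o(1)$ in $L^2$. Summing over the classes and using (17) gives $\pi_*=1/2$. This completes the proof of Theorem 2. ∎

## Appendix

Assumptions (A) and (X) hold throughout. Lemma 1 is a form of the linear independence of sigmoids (Sussmann (1992)), proved by examining poles as in Fefferman (1994).

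**Lemma 1.** *Let $\eta_1,\dots,\eta_p$ be nonconstant affine functions, distinct up to sign. Let $P_i(z,x)$ be polynomials with $P_i(0,x)=0$, and let $H$ be a linear combination of constants and indicators of half-spaces. If $\sum_iP_i(h(\eta_i(x)),x)+H(x)=0$ almost everywhere, then every $P_i$ is zero.*

*Proof.* The function $H$ is constant on some open set, so the sum is a constant meromorphic function on $\mathbb C^d$. Among the indices with $P_i\ne0$, choose $i$ with the largest $|\nabla\eta_i|$.

The poles of $h(\eta_i)$ are the hyperplanes $\eta_i=\sqrt{-1}\,\pi l$ with $l$ odd. Such a hyperplane can be a pole of another nonzero term only if $\eta_j=a\eta_i$, with $0<|a|<1$ and $al$ an integer. This is impossible when $l$ is a large prime. The leading coefficient of $P_i$ in $z$ must therefore vanish on infinitely many parallel hyperplanes. It is then zero, a contradiction. ∎

Every sequence of logistic curves has a subsequence along which either the coefficients converge, or the curves converge almost everywhere to the indicator of a half-space. The half-space may be empty or all of $\mathbb R^d$. We call the possible limits *limit curves*.

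**Lemma 2.** *If $\pi_0$ is a convex combination of $k$ limit curves, then for each $i\le r$ the weight of $h(\eta_{0i})$ exceeds that of $h(-\eta_{0i})$ by $p_i$. Consequently $k\ge k_0$, and $\inf_{\pi\in\mathcal M_k}\|\pi-\pi_0\|>0$ for $k<k_0$.*

*Proof.* Subtract (2), use $h(-\eta)=1-h(\eta)$, and apply Lemma 1. Thus $k\ge r$. If $k=r$, the weights are the $p_i$, which forces $p_*=0$. The last assertion follows by taking convergent subsequences. ∎

**Lemma 3.** *Almost surely, for all large $n$, all $k\le n$ and all $\pi\in\mathcal M_k$,*

$$\Delta_n(\pi)\le-\tfrac n8\|\pi-\pi_0\|^2+Ck\log n,\qquad \|\pi-\pi_0\|_n^2\le4n\|\pi-\pi_0\|^2+Ck\log n.$$

*Proof.* We have $h(\eta(x))=P(\eta(x)+\xi>0\mid x)$, where $\xi$ is an independent logistic variable. A grid on the normalized coefficients covers the half-spaces in $(x,\xi)$ by $\epsilon^{-C}$ brackets of $L^1$ size $\epsilon$. Integrate out $\xi$ and round the weights. This covers $\mathcal M_k$ by $n^{Ck}$ brackets $0\le\pi^-\le\pi\le\pi^+\le1$ with $E(\pi^+-\pi^-)\le1/n$.

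Let $f^+$ equal $\pi^+$ when $y=1$ and $1-\pi^-$ when $y=0$. Let $f_0$ be the true conditional density, and put $\Gamma=\max_\pm(\pi^\pm-\pi_0)^2$. Then

$$E\sqrt{f^+/f_0}\le1+\tfrac1{2n}-\tfrac18\|\pi^+-\pi_0\|^2,\qquad Ee^\Gamma\le1+2E\Gamma.$$

Also $\|\pi^+-\pi_0\|^2\ge\frac12\|\pi-\pi_0\|^2-1/n$ and $E\Gamma\le2\|\pi-\pi_0\|^2+2/n$. Apply Markov's inequality to the corresponding products over $j\le n$. A union bound over the brackets and $k$, followed by the Borel–Cantelli lemma, finishes the proof. ∎

The next lemma uses the compactness argument of Chen (1995), with limit curves included.

**Lemma 4.** *Suppose there is no flat cluster. For each fixed $k$ there is a constant $C$ such that $|\pi(x)-\pi_0(x)|\le C(1+|x|^2)\|\pi-\pi_0\|$ for all $x$ and all $\pi\in\mathcal M_k$.*

*Proof.* Otherwise, take a sequence of $\pi$ for which the required constant diverges, and pass to a subsequence along which the curves converge. Let $I_i$ index the components whose coefficients converge to $\beta_{0i}$, and let $I_0$ index the rest. Put

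$$V=\sum_{i=1}^r\Big\{\Big|\sum_{I_i}w_s-p_i\Big|+\Big|\sum_{I_i}w_s(\beta_s-\beta_{0i})\Big|+\sum_{I_i}w_s|\beta_s-\beta_{0i}|^2\Big\}+\sum_{I_0}w_s.$$

Taylor's formula gives $|\pi-\pi_0|\le C(1+|x|^2)V$, so $\|\pi-\pi_0\|/V\to0$. Divide the expansion by $V$ and take a further subsequence. In the limit,

$$\sum_{i=1}^r\{a_ih(\eta_{0i})+P_ih'(\eta_{0i})+Q_ih''(\eta_{0i})\}+\sum_{I_0}c_sF_s=0.$$

Here $P_i$ is affine, $Q_i$ is quadratic, $c_s\ge0$, and the $F_s$ are limit curves other than the $h(\eta_{0i})$. By the definition of $V$, not all of $a_i,P_i,Q_i,c_s$ vanish. Since the weights sum to one, $\sum a_i+\sum c_s=0$.

The functions $h'$ and $h''$ are polynomials in $h$ of degrees two and three, without constant terms. Lemma 1 gives $P_i=Q_i=0$ and

$$a_i=\sum_{s:F_s=h(-\eta_{0i})}c_s\ge0.$$

Thus all $a_i$ and $c_s$ vanish as well, a contradiction. ∎

**Lemma 5.** *Let $L=\log n$ and $T=O(\sqrt L)$. There is a mixture of $O(L^2)$ logistic curves in $z$ that differs from $h(z)$ by $O(n^{-3})$ on $|z|\le T$ and gives weight at least $e^{-C\sqrt L}$ to the constant $1/2$.*

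*Proof.* Put $\kappa=\sqrt L$. The logistic distribution is self-decomposable, and explicitly

$$h(z)=\int h(\kappa(z-t))\mu(t)\,dt,\qquad \mu(t)=\frac{\kappa\sin(\pi/\kappa)}{2\pi\{\cosh t+\cos(\pi/\kappa)\}}.$$

Indeed, the logistic characteristic function is $\pi\omega/\sinh(\pi\omega)$, and that of $\mu$ is $\kappa\sinh(\pi\omega/\kappa)/\sinh(\pi\omega)$.

On the strip $|\operatorname{Im}t|\le\pi/(2\kappa)$, both factors of the integrand are analytic. There $|h(\kappa(z-t))|\le1$ and $|\mu(t)|\le Ce^{-|\operatorname{Re}t|}$. By Poisson summation and a shift of contour, the Riemann sum on the lattice $(\kappa L)^{-1}\mathbb Z$ has error $O(e^{-\pi^2L})$, uniformly in real $z$. The same holds for $\int\mu$, so we may normalize the lattice weights to sum to one.

Put $T_1=T+3\sqrt L$, and keep the $O(L^2)$ lattice points with $|t|\le T_1$. On $|z|\le T$, the curves with $t>T_1$ are within $n^{-3}$ of 0, and those with $t<-T_1$ are within $n^{-3}$ of 1. The two tails have equal weights, each at least $ce^{-T_1}$. Replace them together by the constant $1/2$. ∎

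The last lemma uses the notation of Section 6. Its test functions are a simple form of ridgelets (Candès (1999)). Fix an odd step function $\psi$, supported on $[-1,1]$, which is orthogonal to all polynomials of degree less than $q$ and has $\int_0^1\psi=1$. Such a function exists because 1 and the odd monomials are linearly independent on $[0,1]$.

**Lemma 6.** *Let $\zeta=(u,t)$, $\lambda\le N^{-\delta}$ and $\lambda\phi(t)\ge1/N$. Put $T(x)=\psi((u'x-t)/\lambda)$. Let $F(x)=h((\tilde u'x-\tilde t)/\sigma)$ have location $\tilde\zeta$. The following hold uniformly for large $N$.*

*(a) $ET^2\le C\lambda\phi(t)$ and $|ET|\le N^{-2}$.*

*(b) If $|\tilde\zeta\mp\zeta|+\sigma\le N^{-\delta}\lambda$, then $E(TF)=\pm(1+o(1))\lambda\phi(t)$.*

*(c) If $\min_\pm|\tilde\zeta\pm\zeta|+\sigma\ge N^\delta\lambda$, then $|E(TF)|\le N^{-2}$. If $\tilde T$ is the test function at $\tilde\zeta$ with the same scale and $\min_\pm|\tilde\zeta\pm\zeta|\ge N^\delta\lambda$, then $|E(T\tilde T)|\le N^{-2}$.*

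*Proof.* We have $|t|\le R$, so $\phi(z)=(1+o(1))\phi(t)$ for $|z-t|\le\lambda$. This gives the first part of (a). The vanishing moments give $|ET|\le C\lambda^{q+1}\le N^{-3}$.

For (b), take the upper sign, since the other case follows from $1-F$. On $B$, the function $F$ is within $N^{-3}$ of $1\{u'x>t\}$ unless $|u'x-t|\le N^{-\delta/2}\lambda$. This slab and the complement of $B$ have probability $o(\lambda\phi(t))$. Now use $\int_0^1\psi=1$.

For (c), replace $F$ by $1-F$ if necessary, so that $\cos\theta=u'\tilde u\ge0$. Then

$$E(F\mid u'x=z)=\Psi(z\cos\theta-\tilde t),$$

where $\Psi$ is the distribution function of $\xi_1\sin\theta+\sigma\xi_2$, with $\xi_1$ standard normal and $\xi_2$ an independent logistic variable. After division by $\sin\theta+\sigma$, this sum has a density whose derivatives of each fixed order decay exponentially, uniformly in $\theta$ and $\sigma$. Hence

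$$|\Psi^{(i)}(z)|\le C(\sin\theta+\sigma+|z|)^{-i},\qquad 0\le i\le q.$$

For $|z-t|\le\lambda$, we also have

$$|\tilde\zeta-\zeta|\le CR\{\sin\theta+|z\cos\theta-\tilde t|\}+\lambda.$$

If $|\tilde\zeta-\zeta|+\sigma\ge N^\delta\lambda/2$, it follows that $\sin\theta+\sigma+|z\cos\theta-\tilde t|\ge cN^\delta\lambda/R$. Expand $\phi(z)\Psi(z\cos\theta-\tilde t)$ about $t$ and use the vanishing moments. This gives

$$|E(TF)|\le C\lambda(RN^{-\delta})^q\le N^{-3}.$$

Letting $\sigma\to0$ gives the same bound for indicators of half-spaces. Finally, $\tilde T$ is a fixed linear combination of such indicators, with locations within $\lambda$ of $\tilde\zeta$. ∎
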